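\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,cite,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sy}{\mathbb S}
\newcommand{\Ball}{\mathbb B}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}

\title{Tractable Polyhedra inside Convex Relaxations,\\
with Complete Face Identification for Binary Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semidefinite programming (SDP) relaxations of binary programs can violate
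Slater's condition, and they are not known to be exactly solvable in polynomial
time. We show that each of them is dominated by a linear program (LP) that is
exactly solvable in polynomial time. For every matrix order, we construct a
single rational polyhedral cone that lies inside the positive semidefinite
cone, contains all binary rank-one matrices, and has a deterministic
polynomial-time separation algorithm. One relative-interior computation over
this cone restores Slater's condition and keeps every feasible binary point.
The cone also gives a polytope between the cut polytope and the elliptope with
strongly polynomial optimization. The underlying result does not depend on
semidefinite structure. Every compact convex set with a separation oracle
contains a polytope that has the same integer points and admits exact
oracle-polynomial separation and optimization. In this generality, the polytope
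is selected by a short random seed, drawn once for all queries.
\end{abstract}

\section{Introduction}

Many of the strongest known bounds for binary programs come from semidefinite
programming (SDP) \cite{LS,GW,Lasserre}. Passing from linear programming (LP) to
SDP has a cost, however. Feasible points can be irrational, exact feasibility is
not known to be decidable in polynomial time \cite{Ramana}, and dual
certificates can need exponentially many bits \cite{ODonnell,RW}. Slater's
condition can also fail. Facial reduction (FR) restores it \cite{BW}, but only
by solving further SDPs exactly.

Hu, Smith, and Xu \cite{HSX} showed that part of this cost can be avoided if one
asks to keep only the binary points. They use a polyhedron that contains the
binary lifts and forces all principal submatrices of order $k$ to be positive
semidefinite. Linear programming over it finds a face at least as small as any
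face exposed by a matrix of factor width $k$. The polyhedron is described by
$2^k\binom nk$ inequalities, so this approach does not reach the full positive
semidefinite cone in polynomial time, and it does not guarantee strict
feasibility. This raises the following question. Can a polyhedron with a
polynomial-time separation algorithm contain the binary lifts and enforce
\emph{all} of positive semidefiniteness?

We show that it can. Call a polyhedron \emph{tractable} if its defining
inequalities have polynomial encoding length and it can be separated exactly in
polynomial time. For every $n$, we construct a tractable cone $K$ with
\begin{equation}\label{eq:intro_cone}
\cone\left\{\begin{pmatrix}1\\x\end{pmatrix}\begin{pmatrix}1\\x\end{pmatrix}^T:
x\in\{0,1\}^n\right\}\subseteq K\subseteq\Sy^{n+1}_+ .
\end{equation}
The cone depends only on $n$. Substituting it for $\Sy_+^{n+1}$ turns any SDP
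relaxation of a binary program into a valid LP relaxation that is at least as
strong and is exactly solvable in polynomial time. A description by a separation
algorithm is unavoidable, since every polyhedral cone satisfying
\eqref{eq:intro_cone} has extension complexity $2^{\Omega(n)}$
\cite{FMPTW,BFPS}.

The inclusions \eqref{eq:intro_cone} follow from a statement about arbitrary
convex relaxations. For every compact convex set $S\subseteq\R^m$ given by a
separation oracle and a bounding radius, we construct a tractable polytope $Q$
with
\begin{equation}\label{eq:intro_general}
\conv(S\cap\Z^m)\subseteq Q\subseteq S .
\end{equation}
The construction is deterministic when $S$ is a spectrahedron. For general $S$
it uses a random seed. Every seed gives \eqref{eq:intro_general}, and almost
every seed gives polynomial running time on all queries. Neither inclusion has
an error term. This is the main difficulty: an outer approximation leaves $S$,
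while an inner approximation may miss the exponentially many integer points on
the boundary of $S$.

\paragraph{Contributions.}
We obtain: (i) tractable polytopes that approximate a convex body with
exponentially small error (Propositions~\ref{prop:det} and~\ref{prop:rand});
(ii) the exact inclusions \eqref{eq:intro_general} and \eqref{eq:intro_cone}
(Theorems~\ref{thm:main} and~\ref{thm:cone}); and (iii) LP counterparts of full
facial reduction and of the max-cut, theta, and Lasserre relaxations
(Section~\ref{sec:app}). The results concern complexity. The polynomial bounds
are large, and we make no claim of practical efficiency.

\paragraph{Related work.}
Partial FR is due to Permenter and Parrilo \cite{PP}, and its limits for binary
programs are studied in \cite{HX}. Faces that keep only the binary lifts are
used in \cite{HY,HSX}. Polyhedra satisfying our inclusions are known if
tractability is dropped. Under the covariance map, the hypermetric cone
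satisfies \eqref{eq:intro_cone}; it is polyhedral \cite{DGL}, but no
polynomial-time separation algorithm for it is known. The Chv\'atal--Gomory
closure is a polytope satisfying \eqref{eq:intro_general} \cite{DDV}, but
separating it is NP-hard \cite{Eisenbrand}. The Lorentz cone has accurate
polyhedral approximations with small extended formulations \cite{BN}, whereas
the positive semidefinite cone does not \cite{BFPS,Fawzi}.

Our use of lattice reduction comes from Gr\"otschel, Lov\'asz, and Schrijver
\cite{GLS}, who pass from a thin convex set to a hyperplane containing its short
rational points. See \cite{Jiang,DVZ} for later work on exact solutions from
oracles, and \cite{MC} for a related heuristic for degenerate SDPs. For a single
objective, that technique already finds a point of $S$ that is at least as good
as every integer point. It does not make the answers for different objectives
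the optima of one convex set, so it yields neither a relaxation nor a separation
algorithm. Obtaining one fixed polytope is the new part of our result. We also
use a classical property of the lattice $A_d^*$ \cite{CS}, and random weights in
the manner of the isolation lemma \cite{MVV}.

\paragraph{Organization.}
Section~\ref{sec:prel} states the tools we use. Section~\ref{sec:approx} builds
the approximating polytopes. Section~\ref{sec:main} removes the approximation
error and proves the main theorems. Section~\ref{sec:app} applies them to binary
programs.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

The symmetric and the positive semidefinite matrices of order $N$ are denoted by
$\Sy^N$ and $\Sy^N_+$. The dual of a cone $K$ is $K^*$, and $\ri$ denotes
relative interior. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for
matrices, and $\Ball$ is the closed unit ball. The \emph{size} of rational data
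is its binary encoding length. A \emph{spectrahedron} is a set
$\{x:A(x)\succeq0\}$, where $A(x)=A_0+\sum_ix_iA_i$ is given by rational
symmetric matrices. A \emph{flat} is a nonempty rational affine subspace.
Throughout, $R$ is a positive integer written in binary.

\subsection{Separation oracles and tractable polyhedra}

A \emph{separation oracle} for a closed convex set $C$ receives a rational point
$y$. It either confirms that $y\in C$ or returns a rational $w\ne0$ with
$w^Ty>\sup_{x\in C}w^Tx$. As in \cite{GLS}, oracles are deterministic and their
answers have polynomially bounded size. When an oracle is part of the input,
polynomial time means oracle-polynomial time. For a spectrahedron, symmetric
Gaussian elimination provides a polynomial-time separation oracle.

A polyhedron has \emph{complexity} at most $\sigma$ if it is described by linear
inequalities, each of size at most $\sigma$. A polyhedron depending on some data
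is \emph{tractable} if its complexity is polynomial in the size of the data and
one algorithm, given the data and a query point, solves the separation problem
in polynomial time. We use the following facts.

\begin{enumerate}
\item[(E1)] The complexity of a polyhedron and the size needed for its
generating points and rays are bounded by polynomials in each other and the
dimension. Given a bound on the complexity, exact separation and exact linear
optimization are polynomial-time equivalent. Either one yields the affine hull
and a relative-interior point in polynomial time
\cite[Lemma~6.2.4, Theorem~6.4.9, Section~6.5]{GLS}.

\item[(E2)] Let a convex body be given by a separation oracle, an inscribed
ball, and a bounding radius. Let a convex function be given by an oracle that
evaluates it to any requested accuracy, together with a Lipschitz bound near the
body. Then its minimum value and an approximate minimizer can be found, to any
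rational accuracy, in polynomial time \cite[Theorem~4.3.13]{GLS}.

\item[(E3)] Given a closed convex $B\subseteq R\Ball\subseteq\R^d$ by a
separation oracle, and a rational $\varepsilon>0$, the shallow-cut ellipsoid
method finds in polynomial time rational $a$ and $M\succ0$ with
$B\subseteq a+M^{1/2}\Ball$, such that either this ellipsoid has volume at most
$\varepsilon$ or $a+(2d^2)^{-1}M^{1/2}\Ball\subseteq B$
\cite[Theorem~3.3.9 and proof of Theorem~4.6.1]{GLS}.
\end{enumerate}

Tractability is preserved by polynomially many intersections and by rational
affine preimages. By (E1), it is also preserved by rational affine images.

\begin{lem}[Ball or slab]\label{lem:slab}
Given $B$ as in {\rm(E3)} and a rational $\rho>0$, a deterministic
polynomial-time algorithm returns either a rational $a$ with
$a+\rho\Ball\subseteq B$, or rational vectors $a$ and $w\neq0$ with
$|w^T(y-a)|\le2d^2\rho\|w\|$ for all $y\in B$.
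\end{lem}

\begin{proof}
Apply (E3) with $\varepsilon=\rho^d$. If $M\succeq(2d^2\rho)^2I$, the ellipsoid
has volume greater than $\rho^d$, and hence $a+\rho\Ball\subseteq B$. Otherwise,
Gaussian elimination gives $w$ with $w^TMw<(2d^2\rho)^2\|w\|^2$, and this $w$
defines the slab.
\end{proof}

\subsection{Lattice basis reduction}

Consider a lattice of rank $r$ in $\Z^p$, with a norm defined by a rational
positive definite quadratic form. The LLL algorithm computes in polynomial time
a basis $b_1,\dots,b_r$, with Gram--Schmidt vectors $b_j^*$, such that in this
norm
\begin{equation}\label{eq:lll}
\|b_i\|\le2^{(j-1)/2}\|b_j^*\|\quad(i\le j),
\qquad
\max_i\|b_i\|\le2^{(r-1)/2}\max_i\|z_i\|
\end{equation}
for all linearly independent lattice vectors $z_1,\dots,z_r$
\cite[(1.7), (1.12), (1.26)]{LLL}. A lattice vector whose last nonzero
coefficient in this basis has index $j$ has norm at least $\|b_j^*\|$. The
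integer vectors in a rational subspace have a unique basis in Hermite normal
form, which is computable in polynomial time \cite[Chapters~4--5]{Schrijver}.

\subsection{Binary lifts and faces}

For $\emptyset\neq P\subseteq\{0,1\}^n$, let $P_{\mathrm{lift}}$ consist of the
matrices $zz^T$ with $z=(1,x)$ and $x\in P$. An SDP relaxation of $P$ is a set
$L\cap\Sy_+^{n+1}$, where $L\supseteq P_{\mathrm{lift}}$ is given by explicit
rational linear equations and inequalities. The faces of $\Sy_+^{n+1}$ are the
sets $F(\V):=\{Y\succeq0:\range(Y)\subseteq\V\}$ for subspaces $\V$. Slater's
condition holds on a face $F$ if $L\cap\ri(F)\ne\emptyset$. Let $F_{\min}$ be the
smallest face containing $L\cap\Sy_+^{n+1}$. Full FR ends at $F_{\min}$. Every
face reached by partial FR, with any factor width and any number of steps,
contains $F_{\min}$.

\section{Polyhedral approximation with exact separation}\label{sec:approx}

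Let $B\subseteq R\Ball\subseteq\R^d$ be a closed convex set, given together with
a rational ball contained in it, and let $\delta\in(0,1)$ be rational. This
section constructs a tractable polytope $B'$ with
\begin{equation}\label{eq:approx}
B\subseteq B'\subseteq B+\delta\Ball .
\end{equation}
Since $\delta$ is written in binary, it may be exponentially small. A fine net of
supporting hyperplanes satisfies \eqref{eq:approx}, but exponentially many of its
inequalities may be nearly tight at a query point. Both constructions below
arrange that only polynomially many candidates have to be compared.

\subsection{Spectrahedra}

For $u\in\R^d$, put $u_0:=0$ and define
\[
\psi(u):=\sum_{0\le i<j\le d}(u_i-u_j)^2,
\qquad
\operatorname{sp}(u):=\max_{0\le i,j\le d}(u_i-u_j).
\]
Then $\psi(u)\le(d+1)\|u\|^2$ and $\|u\|_\infty\le\operatorname{sp}(u)$. The
form $\psi$ is that of the lattice $A_d^*$, whose Delaunay cells are simplices
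\cite{CS}. We need a quantitative version of this fact.

\begin{lem}[Few nearly closest points]\label{lem:near}
Let $h>0$ and $x\in\R^d$, let $c^*$ minimize $\psi(x-c)$ over $c\in h\Z^d$, and
put $\mathcal N(x):=\{c\in h\Z^d:\operatorname{sp}(x-c)<h\}$. Then
$|\mathcal N(x)|\le d+1$, and
\[
\psi(x-c)\ge\psi(x-c^*)+h^2\qquad\text{for all }c\in h\Z^d\setminus\mathcal N(x).
\]
In particular, $c^*\in\mathcal N(x)$. For rational $x$ and $h$, the set
$\mathcal N(x)$ is computable in polynomial time.
\end{lem}

\begin{proof}
Scale so that $h=1$, and write $u=x-c$. Suppose $\operatorname{sp}(u)<1$, and let
$u_j$ be the least of $u_0,\dots,u_d$. Then $u_i-u_j$ is the fractional part of
$x_i-x_j$ for every $i$. Since $u_0=0$, the index $j$ determines $u$. This gives
the count and the algorithm.

Suppose $\operatorname{sp}(u)\ge1$, and let $\bar u$ be the mean of
$u_0,\dots,u_d$. Some $i$ has $|u_i-\bar u|\ge1/2$. Because
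$\psi(u)=(d+1)\sum_ju_j^2-(\sum_ju_j)^2$, moving $u_i$ by one unit in the
direction of $\bar u$ changes $\psi$ by $d-2(d+1)|u_i-\bar u|\le-1$. If $i=0$, we
restore $u_0=0$ by adding the same integer to all entries, which does not change
$\psi$. The new vector is $x-c'$ for some $c'\in\Z^d$, and so
$\psi(x-c)\ge\psi(x-c')+1\ge\psi(x-c^*)+1$.
\end{proof}

We now give each grid point $c$ a piecewise linear model of a barrier function,
whose error at $x$ is almost exactly $\psi(x-c)$. By the lemma, only $d+1$ models
can attain the maximum at any point.

\begin{prop}[Deterministic approximation]\label{prop:det}
If $B=\{x:A(x)\succeq0\}$ is a spectrahedron, there is a tractable polytope $B'$
satisfying \eqref{eq:approx}.
\end{prop}

\begin{proof}
Translate the center of the given ball to $0$, so that $B\subseteq2R\Ball$. If
$A(0)v=0$, the affine function $v^TA(x)v$ is nonnegative on $B$ and vanishes at
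an interior point. It therefore vanishes identically. Thus $A(x)v=0$ on $B$, and
hence for all $x$. Passing to a maximal principal submatrix that is nonsingular
at $0$, we may assume that $A(0)\succ0$.

On $\{x:A(x)\succ0\}$, define the convex function $f(x):=\tr A(x)^{-1}+\psi(x)$.
Put
\[
\varepsilon:=\frac{\delta}{4R},\qquad
T:=\frac{\tr A(0)^{-1}}{\varepsilon}+4(d+1)R^2,\qquad
\Omega:=\{x:A(x)\succ0,\ f(x)<T+4\}.
\]
The set $\Omega\subseteq B$ is open and convex. On $(1-\varepsilon)B$ we have
$A(x)\succeq\varepsilon A(0)$, and hence $f\le T$. Let $\alpha$ be one plus the
sum of the absolute values of all entries of $A_1,\dots,A_d$, and put
\[
\beta:=2(T+4),\qquad h:=(100d\alpha^3\beta^4)^{-1}.
\]

\emph{Local models.}
Let $x\in\Omega$ and $c\in h\Z^d$ satisfy $\|x-c\|_\infty\le3h$. Write $u:=x-c$
and $U:=\sum_{i\geq1}u_iA_i$. Since $A(x)\succeq(2/\beta)I$ and
$\|U\|\le3\alpha h\le1/\beta$, we have $A(c)\succeq A(x)/2$. Thus
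$G:=A(c)^{-1}$ is positive definite with $\tr G\le\beta$. In the identity
\[
A(x)^{-1}=G-GUG+GUGUG-(GU)^3A(x)^{-1},
\]
the trace of the last term is at most $27\alpha^3\beta^4h^3$ in absolute value.
The quadratic form $u\mapsto\tr(GUGUG)$ is rational and positive semidefinite,
and its diagonal coefficients are at most $\alpha^2\beta^3$. Gaussian elimination
writes it as $\sum_{j=1}^d\lambda_j(l_j^Tu)^2$, with rational data and
$0\le\lambda_j\le\alpha^2\beta^3$. Let
$\pi(t):=\max_{r\in h^2\Z}(2rt-r^2)$, so that $0\le t^2-\pi(t)\le h^4/4$. Define
\[
g_c(x):=\tr G-\tr(GUG)+\sum_{j=1}^d\lambda_j\pi(l_j^Tu)+\psi(x)-\psi(x-c).
\]
The difference $\psi(x)-\psi(x-c)$ is affine in $x$, so this formula defines a
convex piecewise linear function on $\R^d$. For $x$ and $c$ as above,
\begin{equation}\label{eq:model}
|f(x)-\psi(x-c)-g_c(x)|
\le27\alpha^3\beta^4h^3+\tfrac14d\alpha^2\beta^3h^4\le\tfrac13h^2 .
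\end{equation}

\emph{Joining the models.}
For $x\in\Omega$, let $g(x):=\max\{g_c(x):c\in h\Z^d,\ \|x-c\|_\infty\le3h\}$. By
\eqref{eq:model} and Lemma~\ref{lem:near}, every maximizer lies in
$\mathcal N(x)$. Hence $g$ can be evaluated exactly in polynomial time, and
$|g-f|\le d^2h^2+h^2/3\le1$. If $x'\in\Omega$ and $\|x'-x\|_\infty<h$, the grid
points within $\ell_\infty$-distance $2h$ of $x$ include $\mathcal N(x')$ and
lie within distance $3h$ of $x'$. Near $x$, the function $g$ is therefore the
maximum of a fixed finite family of convex functions. Being locally convex, $g$
is convex on $\Omega$.

For $x\in\Omega$, fix a maximizing $c$ and a maximizing $r$ in each occurrence of
$\pi$. This gives an affine function $\ell_x$ with $\ell_x(x)=g(x)$ and
$\ell_x\le g$ near $x$. By convexity, $\ell_x\le g$ on $\Omega$. Since $\Omega$
is bounded by $2R$, the selected grid values have polynomial size. Thus there are
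finitely many functions $\ell_x$, all of polynomial size.

\emph{The polytope.}
Let $Z:=\{x\in\Omega:g(x)\le T+1\}$. Then $(1-\varepsilon)B\subseteq Z\subseteq B$,
and $f\le T+2$ on $Z$. We claim that
\[
Z=\{y\in\R^d:\ell_x(y)\le T+1\text{ for all }x\in\Omega\}.
\]
The two sets agree within $\Omega$. Let $y\notin\Omega$. Since $f$ tends to
infinity at the boundary of its domain, the segment from $0$ to $y$ contains a
point $x$ with $f(x)=T+3$. Then $\ell_x(x)\ge T+2$ and $\ell_x(0)\le T+1$, so
$\ell_x(y)\ge T+2$. This proves the claim, and $Z$ is a polytope of polynomial
complexity.

It remains to separate a rational point $y$ from $Z$. If $A(y)\not\succ0$, use a
vector $v\neq0$ with $v^TA(y)v\le0$. If $A(y)\succ0$ and $f(y)\ge T+4$, use
$\nabla f(y)$. Otherwise $y\in\Omega$, and we compute $g(y)$ and $\ell_y$. Thus
$Z$ is tractable. The polytope $B':=(1-\varepsilon)^{-1}Z$ satisfies
\eqref{eq:approx}, because $2R\varepsilon/(1-\varepsilon)\le\delta$.
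\end{proof}

\subsection{General convex bodies}

A separation oracle does not supply the second-order expansions used above.
Instead, we search a grid one coordinate at a time and use random weights to make
near ties rare.

\begin{prop}[Approximation from a seed]\label{prop:rand}
Let $B$ be given by a separation oracle, and let $s\ge1$ be an integer written in
unary. There is a seed length, depending only on $d,R,\delta,s$ and polynomial in
$d$, $s$, and the sizes of $R$ and $\delta$, with the following properties. Every
seed defines a polytope $B'$ that satisfies \eqref{eq:approx} and has complexity
polynomial in $d$ and the sizes of $R$ and $\delta$. One algorithm separates $B'$
correctly for every seed. For all but a fraction $2^{-s}$ of the seeds, it runs in
polynomial time on every query.
\end{prop}

\begin{proof}
Put $\mu:=\delta^2/(2R^2)$ and
$\varphi(y):=\frac12\dist(y,B)^2+\frac\mu2\|y\|^2$. This function is
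$\mu$-strongly convex and has a $2$-Lipschitz gradient. Its conjugate
\[
f(x)=\max_{b\in B}\left(\frac{\|x+b\|^2}{2(1+\mu)}-\frac{\|b\|^2}2\right)
\]
is therefore $\frac12$-strongly convex and has a $\mu^{-1}$-Lipschitz gradient.
The expression being maximized is concave in $b$, so (E2) evaluates $f$ to any
accuracy. We have $\varphi(y)=\max_x(y^Tx-f(x))$, with the maximum at
$\nabla\varphi(y)$. For $y\in[-R,R]^d$, this point has norm at most $3dR$. Strong
convexity then gives
\begin{equation}\label{eq:bounded}
y\in[-R,R]^d,\quad y^Tx-f(x)\ge\varphi(y)-1
\quad\Longrightarrow\quad\|x\|\le X:=5dR .
\end{equation}
For $0\le i\le d$, set
\begin{equation}\label{eq:scales}
h_i:=\delta\Big(\frac{\mu}{1000d}\Big)^i,\qquad
\Delta_i:=\frac{h_i^2}{10^6d},
\qquad\text{so that}\qquad
\sum_{j>i}\frac{h_j^2}{8\mu}\le\frac{\Delta_i}2 .
\end{equation}
Let $\mathcal G\subseteq[-R,R]^d$ be a regular grid, with mesh of polynomial size,
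that comes within distance $\Delta_d/(2X)$ of every point of the box. Put
$\nu:=s+\lceil\log_2|\mathcal G|\rceil$.

\emph{The tree and its weights.}
A \emph{node} of depth $i$ is an element of $h_1\Z\times\dots\times h_i\Z$. Its
children are its extensions by one coordinate, and the nodes of depth $d$ are the
leaves. Let $J$ be the least power of two with $J\ge10^4d$. A node $q$ of depth
$i\ge1$ with $\|q\|_\infty\le X$ receives a weight $\xi(q)$ that is uniform on
$\frac{h_i^2}{8J}\{0,\dots,J-1\}$. All other nodes receive weight zero. We take
the random weights to be $49\nu d$-wise independent. To do so, encode these nodes
as distinct elements of a binary field with at least $J$ elements, evaluate a
uniformly random polynomial of degree less than $49\nu d$, and keep $\log_2J$
bits. The seed is the list of coefficients.

For a leaf $x$, let $\tilde f(x)$ be a multiple of $\Delta_d/2$ within
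$\Delta_d/2$ of $f(x)$, computed by a fixed deterministic procedure. For a node
$p$ of depth $i$, define
\begin{align*}
\Phi_y(p)&:=\max\{y^Tx-f(x):x\in\R^d\text{ extends }p\},\\
g_y(p)&:=\max\Big\{y^Tx-\tilde f(x)+\sum_{j>i}\xi(x_1,\dots,x_j):
x\text{ is a leaf extending }p\Big\}.
\end{align*}
The definition of $\Phi_y$ also applies to real prefixes. For $i<d$, the function
$t\mapsto\Phi_y(p,t)$ is $\frac12$-strongly concave, with maximum $\Phi_y(p)$ at a
point $t^*=t^*(y,p)$. Changing one coordinate of the maximizer in $\Phi_y(p)$, and
using the Lipschitz bound on $\nabla f$, gives
\begin{equation}\label{eq:loss}
\Phi_y(p,t)\ge\Phi_y(p)-\frac{(t-t^*)^2}{2\mu}.
\end{equation}
Rounding the remaining coordinates one at a time thus loses at most
$\sum_{j>i}h_j^2/(8\mu)$. The remaining weights are nonnegative and add at most
the same amount. By \eqref{eq:scales},
\begin{equation}\label{eq:node}
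|g_y(p)-\Phi_y(p)|\le\Delta_i .
\end{equation}

\emph{The polytope.}
Write $g(y)$ for the value of $g_y$ at the root. Then $|g-\varphi|\le\Delta_0$.
Define
\[
B':=\{y\in[-R,R]^d:g(y)\le\delta^2/4+\Delta_0\}.
\]
On $B$ we have $\varphi\le\delta^2/4$. On $B'$ we have
$\frac12\dist(y,B)^2\le\delta^2/4+2\Delta_0\le\delta^2/2$. This proves
\eqref{eq:approx}. An optimal leaf $x$ for a point $y$ of the box satisfies
$y^Tx-f(x)\ge\varphi(y)-2\Delta_0$, so $\|x\|\le X$ by \eqref{eq:bounded}. Hence
$B'$ is described by the box and one inequality for each leaf of norm at most
$X$. This gives the complexity bound. To separate $B'$, it suffices to find an
optimal leaf for a given rational $y$ in the box.

\emph{The search.}
Round $y$ to a nearest point $\bar y\in\mathcal G$, and start at the root. A node
$p$ of depth $i-1<d$ is \emph{expanded} as follows.
\begin{enumerate}
\item Compute $\tilde t$ with $|\tilde t-t^*(\bar y,p)|\le h_i$. The
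\emph{candidates} are the children of $p$ whose last coordinate is within $3h_i$
of $\tilde t$. There are at most seven.
\item The \emph{score} of a candidate $q$ is $\xi(q)$ plus an approximation of
$\Phi_{\bar y}(q)$ with error at most $\Delta_i$.
\item Keep each candidate whose score is within $5\Delta_i$ of the highest score.
\end{enumerate}
Expand the kept nodes in depth-first order. Among the kept leaves, return one
that is best for $y$, using exact arithmetic.

By \eqref{eq:loss} and \eqref{eq:scales}, every candidate $q$ satisfies
$\Phi_{\bar y}(q)\ge\varphi(\bar y)-\sum_{j\ge1}8h_j^2/\mu\ge\varphi(\bar y)-1$.
By \eqref{eq:bounded}, the maximizer in $\Phi_{\bar y}(q)$ lies in $X\Ball$. Thus
every candidate carries a random weight, and by (E2) and strong concavity each
expansion takes polynomial time. The approximations in steps 1 and 2 depend only
on $\bar y$ and the node.

We check that every optimal leaf $x$ for $y$ is kept. Optimal leaves for $y$ and
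for $\bar y$ have norm at most $X$, so the value of $x$ for $\bar y$ is at least
$g(\bar y)-\Delta_d$. Let $q$ be the prefix of $x$ of depth $i$, and let $q'$ be
any child of the parent $p$ of $q$. Comparing $x$ with the best leaf below $q'$
gives $g_{\bar y}(q)+\xi(q)\ge g_{\bar y}(q')+\xi(q')-\Delta_d$. By
\eqref{eq:node},
\begin{equation}\label{eq:sibling}
\Phi_{\bar y}(q)+\xi(q)\ge\Phi_{\bar y}(q')+\xi(q')-3\Delta_i .
\end{equation}
Suppose $|q_i-t^*|>2h_i$, and let $q'$ be the child one step closer to $t^*$.
Strong concavity gives $\Phi_{\bar y}(q')\ge\Phi_{\bar y}(q)+h_i^2/4$. This
contradicts \eqref{eq:sibling}, since $\xi(q)<h_i^2/8$ and $3\Delta_i<h_i^2/8$.
Hence $q$ is a candidate when $p$ is expanded, and \eqref{eq:sibling} shows that
it is kept. By induction on $i$, the search is correct for every seed.

\emph{The number of expansions.}
Fix $\bar y$, and suppose first that the weights are fully independent. Say that
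an expansion \emph{branches} if it keeps more than one child. Each expansion
reads weights that have not been read before. A union bound over at most $21$
pairs of candidates shows that, conditionally on the past, it branches with
probability at most
\[
21\left(\frac{10\Delta_i}{h_i^2/8}+\frac1J\right)\le\frac1{200d}.
\]
If $b$ expansions have branched so far, the tree of kept nodes has at most $1+6b$
childless nodes, and at most $d(1+6b)$ expansions have occurred. Reaching $7\nu d$
expansions therefore requires at least $\nu$ of them to branch. This has
probability at most
\[
\binom{7\nu d}{\nu}(200d)^{-\nu}\le(7e/200)^\nu\le2^{-\nu}.
\]
The first $7\nu d$ expansions read at most $49\nu d$ weights. Each possible
transcript of them thus has the same probability under our seed distribution as
under full independence. A union bound over $\mathcal G$ shows that, with
probability at least $1-2^{-s}$, every query needs fewer than $7\nu d$
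expansions.
\end{proof}

\section{Tractable polytopes containing the integer points}\label{sec:main}

Let $S\subseteq R\Ball\subseteq\R^m$ be closed and convex, and given by a
separation oracle. We build $Q$ from inner approximations of the sections
$S\cap H$, where $H$ ranges over an exponentially large family of flats that
includes the integer points of $S$. The approximation on $H$ keeps a margin from
the boundary of the section, and this margin is much larger in lower dimensions.
As a result, a subflat can improve on $H$ only if it is almost parallel to a
computable slab. Lattice reduction then confines all improving subflats of a given
dimension to a single proper subflat of $H$.

\subsection{Construction}

For a flat $H\subseteq\R^m$, let
$\Lambda(H):=\Z^{m+1}\cap\spn(\{1\}\times H)$. This lattice has rank $\dim H+1$.
The \emph{reduced basis} of $H$ is the result of applying the LLL algorithm, in
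the Euclidean norm, to the Hermite basis of $\Lambda(H)$. It depends only on $H$.
For $0\le k\le m$, define
\[
R_k:=2^{(m+1)k}(R+1),\qquad
\Gamma:=2^{m+1}R_m,\qquad
\eta:=\frac1{2(m+1)\Gamma^{m+1}},\qquad
\rho_k:=\Big(\frac{\eta}{80m^3R}\Big)^k .
\]
A flat of dimension $k$ is \emph{admissible} if all vectors of its reduced basis
have norm at most $R_k$. This can be tested in polynomial time. Admissible flats
have descriptions of size polynomial in $m$ and $\log R$, and so the logarithm of
their number is also polynomial. We record two further properties.

\begin{enumerate}
\item[(A1)] If $x\in S\cap\Z^m$, then $\{x\}$ is admissible, since its reduced
basis is $\pm(1,x)$.
\item[(A2)] If $k<\dim H$ and $\Lambda(H)$ contains $\dim H+1$ linearly
independent vectors of norm at most $2^{(m+2)/2}R_k$, then $H$ is admissible.
Indeed, \eqref{eq:lll} bounds its reduced basis by $2^{m+1}R_k=R_{k+1}$. In
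particular, $\R^m$ is admissible.
\end{enumerate}

We assign a polytope $Q_H$ to each admissible flat $H$. If $\dim H=0$, let
$Q_H:=S\cap H$. Suppose $d:=\dim H\ge1$. From the reduced basis, compute a
parametrization $y\mapsto o+Dy$ of $H$, where $o$ is the point of $H$ nearest the
origin and the columns of $D$ are rational, pairwise orthogonal, and of length in
$[1,2]$. Then
\[
B_H:=\{y\in\R^d:o+Dy\in S\}\subseteq R\Ball
\]
inherits a separation oracle, and it is a spectrahedron if $S$ is. Apply
Lemma~\ref{lem:slab} to $B_H$ with $\rho=\rho_d$. If it returns a slab, let
$Q_H:=\emptyset$. If it returns a ball, take $B_H'$ from Section~\ref{sec:approx}
with $\delta=\rho_d$, and let
\begin{equation}\label{eq:QH}
Q_H:=\{o+Dy:\ y\pm2d\rho_de_j\in B_H'\text{ for }j=1,\dots,d\}.
\end{equation}
This polytope is tractable whenever $B_H'$ is. For $y$ as in \eqref{eq:QH}, we
have $y+2\rho_d\Ball\subseteq B_H'\subseteq B_H+\rho_d\Ball$. Comparing support
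functions gives $y+\rho_d\Ball\subseteq B_H$. Hence, in all cases,
\begin{equation}\label{eq:margin}
(x+\rho_{\dim H}\Ball)\cap H\subseteq S\qquad\text{for every }x\in Q_H .
\end{equation}
Finally, define
\begin{equation}\label{eq:Q}
Q:=\conv\bigcup_{H\text{ admissible}}Q_H .
\end{equation}

\subsection{Exact optimization}

Fix a rational objective $c$, and let $v(H):=\max\{c^Tx:x\in Q_H\}$, with
$\max\emptyset=-\infty$. An admissible flat $H'\subseteq H$ \emph{improves on}
$H$ if $v(H')>v(H)$.

\begin{lem}[Descent to a subflat]\label{lem:descent}
Let $H$ be admissible, let $0\le k<d:=\dim H$, and let $v(H)$ be given. In
polynomial time one can either determine that no $k$-dimensional flat improves on
$H$, or find an admissible flat $H^+\subsetneq H$, of dimension at least $k$, that
contains every $k$-dimensional flat improving on $H$.
\end{lem}

\begin{proof}
If $Q_H\ne\emptyset$ and $c^Tx$ is constant on $H$, no flat improves on $H$.
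Exclude this case, and consider the cap $C:=\{x\in S\cap H:c^Tx\ge v(H)\}$.

\emph{The cap lies in a thin slab.}
If a slab was returned in the definition of $Q_H$, it contains the coordinate
image of $C$. Otherwise, apply Lemma~\ref{lem:slab} to that image with
$\rho=2d\rho_d$. The center of a returned ball would give a point of $Q_H$, by
\eqref{eq:QH}, with objective value greater than $v(H)$. So a slab is returned. In
both cases we have $w\ne0$ and $a$ such that $|w^T(y-a)|\le4d^3\rho_d\|w\|$
whenever $o+Dy\in C$. Let $u\in\range(D)$ solve $D^Tu=w$, and put $\bar x:=o+Da$.
Then $\|w\|\le2\|u\|$. After rescaling so that $1\le\|u\|\le2$,
\begin{equation}\label{eq:cap}
|u^T(x-\bar x)|\le\omega:=16m^3\rho_d\qquad\text{for all }x\in C .
\end{equation}
For $z=(z_0,z')\in\R\times\R^m$, define $\chi(z):=u^T(z'-z_0\bar x)$.

\emph{Improving flats are almost parallel to the slab.}
Let $H'$ have dimension $k$ and improve on $H$. Choose $x\in Q_{H'}$ with
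$c^Tx>v(H)$, so that $x\in C$. If $e$ is a unit vector parallel to $H'$, then by
\eqref{eq:margin} at least one of $x\pm\rho_ke$ lies in $C$. Hence
\eqref{eq:cap} gives $|u^Te|\le2\omega/\rho_k$. For $z\in\Lambda(H')$, the vector
$z'-z_0x$ is parallel to $H'$ and has norm at most $2R\|z\|$. Therefore
\begin{equation}\label{eq:parallel}
|\chi(z)|\le|u^T(z'-z_0x)|+|z_0|\,|u^T(x-\bar x)|
\le\frac{5R\omega}{\rho_k}\|z\|
=80m^3R\,\frac{\rho_d}{\rho_k}\|z\|\le\eta\|z\| .
\end{equation}

\emph{They lie in one proper subflat.}
Define $\|z\|_\chi^2:=\|z\|^2+\eta^{-2}\chi(z)^2$. By \eqref{eq:parallel}, every
vector $z$ in the reduced basis of $H'$ has $\|z\|_\chi\le2R_k$. Apply the LLL
algorithm to $\Lambda(H)$ in this norm, obtaining $b_1,\dots,b_{d+1}$. Let $j$ be
the largest index with $\|b_j^*\|_\chi\le2R_k$, or $0$ if there is none. Every
$z\in\Lambda(H)$ with $\|z\|_\chi\le2R_k$ lies in $\spn\{b_1,\dots,b_j\}$. Thus
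every such $H'$ is contained in
\[
H^+:=\{x\in\R^m:(1,x)\in\spn\{b_1,\dots,b_j\}\}\subseteq H .
\]
Moreover, \eqref{eq:lll} gives
\begin{equation}\label{eq:short}
\|b_i\|_\chi\le2^{(m+2)/2}R_k\le\Gamma\qquad(i\le j).
\end{equation}

Suppose $j=d+1$. Then $\|b_i\|\le\Gamma$ and $|\chi(b_i)|\le\eta\Gamma$ for all
$i$. Write $(0,u)=\sum_it_ib_i$ with real coefficients. The Euclidean Gram
determinant of the $b_i$ is a positive integer, so each $b_i$ has distance at least
$\Gamma^{-d}$ from the span of the others. Hence $|t_i|\le\Gamma^d\|u\|$, and
\[
\|u\|^2=\chi(0,u)\le(d+1)\eta\Gamma^{d+1}\|u\|\le\tfrac12\|u\| .
\]
This contradicts $\|u\|\ge1$. Therefore $j\le d$ and $H^+\ne H$.

If $H^+$ is empty or has dimension less than $k$, there is no improving flat of
dimension $k$. If $\dim H^+=k$, the only possibility is $H^+$ itself. We return it
if it is admissible, and otherwise report that there is none. If $\dim H^+>k$,
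then $H^+$ is admissible by \eqref{eq:short} and (A2), and we return it.
\end{proof}

\begin{thm}[Polyhedral replacement]\label{thm:main}
Let $S\subseteq R\Ball\subseteq\R^m$ be closed and convex.
\begin{enumerate}
\item[(a)] If $S$ is a spectrahedron, there is a tractable polytope $Q$,
determined by $R$ and the data of $S$, such that
\begin{equation}\label{eq:sandwich}
\conv(S\cap\Z^m)\subseteq Q\subseteq S .
\end{equation}
\item[(b)] Let $S$ be given by a separation oracle, and let $s\geq1$ be an
integer. Each seed of a length polynomial in $m$, $\log R$, and $s$ defines a
polytope $Q$ that satisfies \eqref{eq:sandwich} and has complexity polynomial in
$m$ and $\log R$. For all but a fraction $2^{-s}$ of the seeds, all exact
separation and optimization queries for $Q$ are answered in time polynomial in
$m$, $\log R$, $s$, and the size of the query.
\end{enumerate}
\end{thm}

\begin{proof}
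Define $Q$ by \eqref{eq:Q}. In case (a), use Proposition~\ref{prop:det} for the
polytopes $B_H'$. In case (b), use Proposition~\ref{prop:rand}, with one seed for
each dimension $d$. Increase its parameter $s$ by a polynomial upper bound on the
binary logarithm of the number of admissible flats. By a union bound, with
probability at least $1-2^{-s}$ all the $B_H'$ are tractable, with a common
polynomial time bound.

The inclusions \eqref{eq:sandwich} follow from (A1) and \eqref{eq:margin}. Every
vertex of $Q$ is a vertex of some $Q_H$, so (E1) bounds the complexity of $Q$. By
(E1) again, it remains to maximize $c^Tx$ over $Q$ in polynomial time.

For each $k=0,\dots,m-1$, form a chain of admissible flats as follows. Start with
$H=\R^m$. Compute $v(H)$, and a maximizer if there is one, by (E1). If $\dim H=k$,
stop. Otherwise apply Lemma~\ref{lem:descent}, and either stop or continue with
$H^+$. At most $m(m+1)$ flats are visited in total. Each is represented by its
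reduced basis, so sizes do not accumulate along a chain.

Suppose that some admissible flat $H'$ has a larger value than every visited flat.
Then $k:=\dim H'<m$. By induction along the $k$th chain, $H'$ is contained in each
of its flats and improves on it. This chain can therefore stop only at a flat of
dimension $k$, which must be $H'$. This is a contradiction. Hence the best point
found is optimal over $Q$, and $Q=\emptyset$ if no point is found.
\end{proof}

\begin{thm}[A tractable subcone of the positive semidefinite cone]\label{thm:cone}
For all positive integers $N$ and $R$, there is a rational polyhedral cone
$K_{N,R}$ with
\[
\{Y\in\Sy_+^N\cap\Z^{N\times N}:\tr Y\le R\}\subseteq K_{N,R}\subseteq\Sy_+^N .
\]
Both $K_{N,R}$ and $K_{N,R}^*$ have complexity polynomial in $N$ and $\log R$.
Both can be separated deterministically in time polynomial in $N$, $\log R$, and
the size of the query.
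\end{thm}

\begin{proof}
Use the entries on and above the diagonal as coordinates. The spectrahedron
$S:=\{Y\succeq0:\tr Y\le R\}$ lies in $R\Ball$. Take $Q$ from
Theorem~\ref{thm:main}(a), and let $K_{N,R}:=\cone(Q)$. The inclusions follow from
\eqref{eq:sandwich}. The vertices of $Q$ generate $K_{N,R}$ and give defining
inequalities for $K_{N,R}^*$, so both cones have polynomial complexity. Minimizing
$\tr(WY)$ over $Y\in Q$ solves the separation problem for $K_{N,R}^*$ at $W$. It
also solves the optimization problem over $K_{N,R}$, whose value is $0$ or
$-\infty$. Separation for $K_{N,R}$ follows from (E1).
\end{proof}

We write $K_N:=K_{N,N}$. This cone contains $zz^T$ for every
$z\in\{0,\pm1\}^N$, so $K_{n+1}$ satisfies \eqref{eq:intro_cone}.

\section{Face identification and exact bounds for binary programs}\label{sec:app}

\subsection{Comparison with full facial reduction}

Let $L\cap\Sy_+^{n+1}$ be an SDP relaxation of $P$. The polyhedron
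$L\cap K_{n+1}$ is tractable, and
\[
P_{\mathrm{lift}}\subseteq L\cap K_{n+1}\subseteq L\cap\Sy_+^{n+1}.
\]
For any rational linear objective, its optimal value can be computed exactly and
lies between the SDP value and the binary optimum. Choose
$Y^*\in\ri(L\cap K_{n+1})$ and define $F_K:=F(\range(Y^*))$.

\begin{cor}[Complete face identification]\label{cor:face}
The face $F_K$ and a rational point of $L\cap\ri(F_K)$ can be computed in
polynomial time, and
\[
P_{\mathrm{lift}}\subseteq F_K\subseteq F_{\min}.
\]
The subspace defining $F_K$ has a basis of size polynomial in $n$, independently
of $L$.
\end{cor}

\begin{proof}
By (E1), we can compute a rational $Y^*$, and it lies in $L\cap\ri(F_K)$. For each
$Y\in L\cap K_{n+1}$, we can write $Y^*=\lambda Y+(1-\lambda)Y'$ with
$0<\lambda<1$ and $Y'\succeq0$. Hence $\range(Y)\subseteq\range(Y^*)$, which gives
the first inclusion. The second holds because $Y^*\in F_{\min}$. Finally, $Y^*$ is
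a positive combination of generators of $K_{n+1}$, all positive semidefinite. Its
range is therefore spanned by columns of these generators, which have size
polynomial in $n$.
\end{proof}

\begin{ex}[The containment can be strict]
We use a standard linear matrix inequality for $\sqrt2$. Let $n=4$ and $P=\{0\}$,
and let $L$ consist of the block-diagonal matrices
\[
(1)\oplus\begin{pmatrix}a&b\\b&2a\end{pmatrix}
\oplus\begin{pmatrix}b&2a\\2a&2b\end{pmatrix},\qquad a,b\in\R .
\]
Such a matrix is positive semidefinite exactly when $b=\sqrt2\,a\ge0$. Thus
$F_{\min}$ is defined by a three-dimensional subspace with no rational basis. The
rational polyhedron $L\cap K_5$ has only one rational point, namely $a=b=0$, and
so it consists of that point. Hence $F_K$ is the ray through the binary lift.
\end{ex}

The reductions of \cite{HSX} can be included as well. Fix $k\geq2$. That
construction uses moment vectors $y$ indexed by the subsets of $\{1,\dots,n\}$ of
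cardinality at most $k$, and the matrix $M_1(y):=(y_{I\cup J})_{|I|,|J|\le1}$. Let
$\Pi y$ be the first column of $M_1(y)$. For a subspace $\V$, let $T(\V)$ be the
polyhedron of all $y$ that satisfy the bound-factor inequalities of order $k$,
together with $M_1(y)\in L$ and $\range(M_1(y))\subseteq\V$. The faces in
\cite{HSX} are $F_{\mathrm{aff}}^{(i)}=F(\V^{(i)})$, where $\V^{(0)}=\R^{n+1}$ and
$\V^{(i)}=\Pi\spn T(\V^{(i-1)})$.

\begin{cor}[Comparison with the iterated local construction]
For fixed $k$, one can compute in polynomial time a face $F$ on which Slater's
condition holds, such that
$P_{\mathrm{lift}}\subseteq F\subseteq F_{\min}\cap F_{\mathrm{aff}}^{(i)}$ for
all $i$.
\end{cor}

\begin{proof}
Let $T'(\V):=\{y\in T(\V):M_1(y)\in K_{n+1}\}$. Starting from $\V=\R^{n+1}$,
compute $\mathcal U:=\Pi\spn T'(\V)$ and a point $y\in\ri T'(\mathcal U)$, and
replace $\V$ by $\range(M_1(y))$. We have
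$\range(M_1(y))\subseteq\mathcal U\subseteq\V$. As in Corollary~\ref{cor:face},
each new subspace contains $(1,x)$ for all $x\in P$, and its reduced echelon basis
has size polynomial in $n$. Each round thus takes polynomial time, and within
$n+1$ rounds the subspace stops changing. At that point, $M_1(y)$ is a Slater
point for $F:=F(\V)\subseteq F_{\min}$, and $\V=\mathcal U\subseteq\Pi\spn T(\V)$.
Since $T$ is monotone, induction gives $\V\subseteq\V^{(i)}$ for all $i$.
\end{proof}

\subsection{Polyhedral counterparts of standard relaxations}

\begin{cor}[Max-cut and stable set]
For every $n$, there is a tractable polytope that contains the cut polytope
$\conv\{zz^T:z\in\{\pm1\}^n\}$ and is contained in the elliptope
$\{Y\succeq0:Y_{ii}=1\text{ for all }i\}$. For every graph $G$, there is a
tractable polytope that contains the stable set polytope and is contained in the
theta body of $G$. Linear optimization over these polytopes takes strongly
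polynomial time.
\end{cor}

\begin{proof}
The first polytope is $\{Y\in K_n:Y_{ii}=1\text{ for all }i\}$. If $G$ has $n$
vertices, its theta body consists of the vectors $(Y_{11},\dots,Y_{nn})$ with
$Y\in\Sy_+^{n+1}$, $Y_{00}=1$, $Y_{0i}=Y_{ii}$ for all $i$, and $Y_{ij}=0$ for all
edges $ij$ \cite{LS}. The second polytope is obtained by substituting $K_{n+1}$ for
$\Sy_+^{n+1}$. Both polytopes have vertices of size polynomial in $n$. The
algorithm of Frank and Tardos \cite{FT} therefore replaces any rational objective,
in strongly polynomial time, by one of size polynomial in $n$ that orders the
vertices in the same way. Now apply (E1).
\end{proof}

The dual cone gives certificates. Let
$P=\{x\in\{0,1\}^n:g_1(x)\ge0,\dots,g_q(x)\ge0\}$, now possibly empty, and put
$g_0:=1$. Let the $g_j$ and an objective $p$ be rational polynomials of degree at
most $2r$. Let $v_j(x)$ list the $N_j$ multilinear monomials of degree at most
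$r-\lceil\deg(g_j)/2\rceil$. Consider identities
\begin{equation}\label{eq:cert}
p(x)-\lambda\equiv\sum_{j=0}^qg_j(x)\,v_j(x)^TW_jv_j(x)
\pmod{x_1^2-x_1,\dots,x_n^2-x_n}.
\end{equation}
With $W_j\succeq0$, these are the sum-of-squares certificates of the Lasserre
hierarchy. Such certificates can need coefficients with exponentially many bits
\cite{RW,Hakoniemi}, and polynomial-time proof search is known under additional
hypotheses on the constraints \cite{RW,BMV}. Call \eqref{eq:cert} a
\emph{polyhedral certificate} if $W_j\in K_{N_j}^*$ for all $j$.

\begin{cor}[Exact certificate search]
Every polyhedral certificate proves that $p\ge\lambda$ on $P$, and every
sum-of-squares certificate \eqref{eq:cert} with real coefficients is a polyhedral
certificate. In time polynomial in $n^r$ and the input size, one can verify a
rational polyhedral certificate, find one for a given rational $\lambda$ whenever
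one exists, and maximize $\lambda$ exactly over all polyhedral certificates.
\end{cor}

\begin{proof}
For binary $x$, we have $v_j(x)v_j(x)^T\in K_{N_j}$, so every summand in
\eqref{eq:cert} is nonnegative on $P$. The inclusion $K_{N_j}\subseteq\Sy_+^{N_j}$
gives $\Sy_+^{N_j}\subseteq K_{N_j}^*$. The identity \eqref{eq:cert} is a system of
rational linear equations in $(\lambda,W_0,\dots,W_q)$. By
Theorem~\ref{thm:cone}, the polyhedral certificates therefore form a tractable
polyhedron, and (E1) applies.
\end{proof}

\section{Conclusion}

A bounded convex relaxation with a separation oracle can always be tightened to a
tractable polytope without losing an integer point. For semidefinite relaxations
of binary programs, one deterministic cone of each order suffices. It gives exact
bounds, short certificates, and a strictly feasible face contained in the face
found by full facial reduction. The exponential lower bounds for linear extended
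formulations thus do not carry over to linear programs given by separation
algorithms.

Our polyhedra remove fractional points, so the results do not decide feasibility
of the original SDP. We do not know whether the seed in
Theorem~\ref{thm:main}(b) can be avoided, or whether a cone satisfying
\eqref{eq:intro_cone} can be separated fast enough for practical use.

\begin{thebibliography}{99}
\small

\bibitem{BN} A. Ben-Tal and A. Nemirovski, \emph{On polyhedral approximations of
the second-order cone}, Math. Oper. Res., 26 (2001), pp.~193--205.

\bibitem{BMV} A. Bortolotti, M. Mastrolilli, and L. F. Vargas, \emph{On the degree
automatability of sum-of-squares proofs}, arXiv:2504.17756, 2025.

\bibitem{BW} J. M. Borwein and H. Wolkowicz, \emph{Regularizing the abstract convex
program}, J. Math. Anal. Appl., 83 (1981), pp.~495--530.

\bibitem{BFPS} G. Braun, S. Fiorini, S. Pokutta, and D. Steurer,
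\emph{Approximation limits of linear programs (beyond hierarchies)}, Math. Oper.
Res., 40 (2015), pp.~756--772.

\bibitem{CS} J. H. Conway and N. J. A. Sloane, \emph{Sphere Packings, Lattices and
Groups}, 3rd ed., Springer, 1999.

\bibitem{DDV} D. Dadush, S. S. Dey, and J. P. Vielma, \emph{On the
Chv\'atal--Gomory closure of a compact convex set}, Math. Program., 145 (2014),
pp.~327--348.

\bibitem{DVZ} D. Dadush, L. A. V\'egh, and G. Zambelli, \emph{On finding exact
solutions of linear programs in the oracle model}, arXiv:2606.11820, 2026.

\bibitem{DGL} M. Deza, V. P. Grishukhin, and M. Laurent, \emph{The hypermetric cone
is polyhedral}, Combinatorica, 13 (1993), pp.~397--411.

\bibitem{Eisenbrand} F. Eisenbrand, \emph{On the membership problem for the
elementary closure of a polyhedron}, Combinatorica, 19 (1999), pp.~297--300.

\bibitem{Fawzi} H. Fawzi, \emph{On polyhedral approximations of the positive
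semidefinite cone}, arXiv:1811.09649, 2018.

\bibitem{FMPTW} S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf,
\emph{Exponential lower bounds for polytopes in combinatorial optimization},
J. ACM, 62 (2015), Art.~17.

\bibitem{FT} A. Frank and \'E. Tardos, \emph{An application of simultaneous
Diophantine approximation in combinatorial optimization}, Combinatorica, 7 (1987),
pp.~49--65.

\bibitem{GW} M. X. Goemans and D. P. Williamson, \emph{Improved approximation
algorithms for maximum cut and satisfiability problems using semidefinite
programming}, J. ACM, 42 (1995), pp.~1115--1145.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric
Algorithms and Combinatorial Optimization}, Springer, 1988.

\bibitem{Hakoniemi} T. Hakoniemi, \emph{Monomial size vs.\ bit-complexity in
sums-of-squares and polynomial calculus}, in Proc. LICS, 2021.

\bibitem{HSX} H. Hu, B. Smith, and M. Xu, \emph{Face identification via polyhedral
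relaxations for binary programs: A comparison with factor-width partial facial
reduction}, arXiv:2608.15676, 2026.

\bibitem{HX} H. Hu and M. Xu, \emph{Face structure in partial facial reduction of
semidefinite relaxations of binary programs}, arXiv:2607.25689, 2026.

\bibitem{HY} H. Hu and B. Yang, \emph{Affine facial reduction for semidefinite
relaxations of binary and mixed-binary optimization problems}, arXiv:2402.11796,
2024.

\bibitem{Jiang} H. Jiang, \emph{Minimizing convex functions with rational
minimizers}, arXiv:2007.01445, 2020.

\bibitem{Lasserre} J. B. Lasserre, \emph{An explicit exact SDP relaxation for
nonlinear 0-1 programs}, in Proc. IPCO, 2001, pp.~293--303.

\bibitem{LLL} A. K. Lenstra, H. W. Lenstra, Jr., and L. Lov\'asz, \emph{Factoring
polynomials with rational coefficients}, Math. Ann., 261 (1982), pp.~515--534.

\bibitem{LS} L. Lov\'asz and A. Schrijver, \emph{Cones of matrices and
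set-functions and 0-1 optimization}, SIAM J. Optim., 1 (1991), pp.~166--190.

\bibitem{MC} D. Monniaux and P. Corbineau, \emph{On the generation of
Positivstellensatz witnesses in degenerate cases}, arXiv:1105.4421, 2011.

\bibitem{MVV} K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, \emph{Matching is as
easy as matrix inversion}, Combinatorica, 7 (1987), pp.~105--113.

\bibitem{ODonnell} R. O'Donnell, \emph{SOS is not obviously automatizable, even
approximately}, in Proc. ITCS, 2017.

\bibitem{PP} F. Permenter and P. Parrilo, \emph{Partial facial reduction:
Simplified, equivalent SDPs via approximations of the PSD cone}, Math. Program.,
171 (2018), pp.~1--54.

\bibitem{RW} P. Raghavendra and B. Weitz, \emph{On the bit complexity of
sum-of-squares proofs}, arXiv:1702.05139, 2017.

\bibitem{Ramana} M. V. Ramana, \emph{An exact duality theory for semidefinite
programming and its complexity implications}, Math. Program., 77 (1997),
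pp.~129--162.

\bibitem{Schrijver} A. Schrijver, \emph{Theory of Linear and Integer Programming},
Wiley, 1986.

\end{thebibliography}

\end{document}
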